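\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{remark}[lemma]{Remark}

\DeclareMathOperator*{\E}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\bD}{\bm{\mathcal{D}}}
\newcommand{\bP}{\bm{\mathcal{P}}}
\newcommand{\bS}{\bm{S}}
\newcommand{\bmu}{\bm{\mu}}
\newcommand{\eps}{\varepsilon}

\title{Weighted Subsampling Simulates\\ Quadratically Many Fresh Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sample of size $n$ can answer about $n^2$ adaptively chosen queries with small bias. This is weaker than having fresh data: the biases add up and interact, so a procedure that is correct on independent samples may fail on reused ones.

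We show that reused data can pass for fresh data at the same quadratic rate. Give the $n$ points suitable random weights, once, and answer each query on a weighted subsample. Then the \emph{entire transcript} of $\tilde\Omega(\eps^2n^2)$ adaptive queries is statistically indistinguishable from one produced by fresh, independent samples from a single distribution, drawn in advance, that is $\eps$-close to the population in total variation. The one condition is that no response be rare. For $T$ queries that each read $w$ points and give every response probability at least $\gamma$, we prove that the sample complexity of such a simulation, over all mechanisms, is $\tilde\Theta(\min\{wT,\ w\sqrt{T/\gamma}/\eps\})$. The weights are essential, since uniform subsampling is detectable after $O(n^{3/2})$ queries.

Guarantees proved for fresh data therefore transfer to reused data as a black box. Read in reverse, the simulation gives a general lower bound: local differential privacy at least squares the sample complexity of every task that tolerates contamination, even with full interaction.
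\end{abstract}

\section{Introduction}

Most statistical guarantees are proved under the assumption that each step of an analysis sees new data. The field of \emph{adaptive data analysis} \cite{DFHPRR15,HU14} studies what survives when all the steps share one sample. Its basic result is that $n$ points can answer roughly $n^2$ adaptive queries accurately \cite{DFHPRR15,BNSSSU16,FS18}, and no more \cite{HU14,SU15}. Blanc \cite{Bla23} reached this rate in a very natural model: each query reads a random subsample and returns a few bits.

Blanc's model has an obvious ideal counterpart, in which each query reads fresh points. His theorem compares the two models one query at a time. But most analyses aggregate many responses, and their proofs rely on the responses being generated independently from one distribution. A small bias in each of $n^2$ responses gives no control over their joint law. This leads to the following question.
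\begin{quote}
\emph{Can a sample be reused so that the interaction as a whole looks like an interaction with fresh data?}
\end{quote}
Taken literally, this is impossible beyond $O(n)$ queries. An analyst who repeats one query $T$ times on fresh data learns its mean to within $1/\sqrt T$, while the sample only determines that mean to within $1/\sqrt n$. So we let the fresh data come from a slight perturbation of the population. The perturbation must be drawn once, before the interaction, and without reference to the analyst.

\paragraph{Our approach.} With this relaxation the answer is yes, up to nearly $n^2$ queries. The mechanism is subsampling with one change: a few points are made much more likely to be drawn than the rest. These heavy points mask the fact that the other points form a finite sample. What remains visible is a small amount of contamination by randomly drawn points. In this sense, all the effects of adaptive reuse reduce to one nonadaptive change in the population.

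\subsection{Main results}

A \emph{query} of arity $w$ is a possibly randomized function $\phi:X^w\to Y$. We write $\phi(\cP)$ for the law of its response on $w$ independent draws from a distribution $\cP$. An \emph{analyst} $\A$ asks $T$ queries, choosing each from its own coins and the earlier responses. The \emph{transcript} consists of the coins and the responses, and $\A(\cP)$ is its law when every query receives new draws from $\cP$. For a random distribution $\bP$, the notation $\A(\bP)$ means that $\bP$ is drawn once, hidden from the analyst, and used for all the queries.

\begin{definition}[Perturbation and simulation]\label{def:sim}
A distribution $\D'$ is an \emph{$\eps$-perturbation} of $\D$ if $\D'(x)\ge(1-\eps)\D(x)$ for all $x$ and $\D'$ is supported within the support of $\D$. In particular, $\TV(\D,\D')\le\eps$.

A mechanism holding $\bS\sim\D^n$ \emph{$(\eps,\delta)$-simulates fresh data} for a class of analysts if, for every $\D$, there is a random $\eps$-perturbation $\bD'$ of $\D$ such that every analyst $\A$ in the class obtains a transcript within total variation distance $\delta$ of $\A(\bD')$.
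\end{definition}

\begin{definition}[Balanced query]
Given $\D$ and $\eps$, a query $\phi:X^w\to Y$ is \emph{$\gamma$-balanced} if $\phi(\D')(y)\ge\gamma$ for every $y\in Y$ and every $\eps$-perturbation $\D'$ of $\D$.
\end{definition}

If $w\eps\le1/2$, it is enough that each response has probability at least $2\gamma$ on the population, and no noise has to be added. Any query at all becomes $\gamma$-balanced if its response is replaced by a uniform one with probability $\gamma|Y|$.

By \emph{weighted subsampling} we mean the following. Draw a probability vector $(\bm a_1,\dots,\bm a_n)$ independently of the data, let $\bP_{\bS}$ put mass $\bm a_i$ on the $i$th sample point, and answer each query on independent draws from $\bP_{\bS}$. Our weights are given in Figure~\ref{fig:mech}.

\begin{theorem}[Weighted subsampling simulates fresh data]\label{thm:main}
Let $\gamma,\eps,\delta\in(0,1/2]$ and $\eps^2\gamma T\ge1$. With
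\[
n=O\left(\frac{w\sqrt{T/\gamma}}{\eps}\cdot\log^3\frac{wT}{\delta}\right)
\]
samples, weighted subsampling $(\eps,\delta)$-simulates fresh data for all analysts that ask $T$ adaptive $\gamma$-balanced queries of arity $w$.
\end{theorem}

For constant $\eps$ and $\gamma=\Theta(1/|Y|)$, this is $\tilde O(w\sqrt{T|Y|})$, the sample size at which \cite{Bla23} bounds the bias of individual queries. When $\eps^2\gamma T<1$ it is cheaper to spend $wT$ samples and never reuse a point. Together, these two mechanisms are optimal in every parameter, up to the logarithmic factor.

\begin{theorem}[No mechanism does better]\label{thm:lower}
Let $T\ge10^6$, $0\le\gamma\le1/4$, $0\le\eps\le1/80$ and $\delta\le1/10$. On a suitable finite domain, every mechanism that $(\eps,\delta)$-simulates fresh data for $T$ binary $\gamma$-balanced queries of arity $w$ needs
\[
n=\Omega\left(\min\left\{wT,\ \frac{w\sqrt{T/\gamma}}{\eps}\right\}\right).
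\]
This holds even if $\bD'$ is only required to satisfy $\TV(\D,\bD')\le\eps$.
\end{theorem}

Setting $\eps=0$ or $\gamma=0$ shows that both of our relaxations are needed to save more than a constant factor. The weights cannot be dropped either.

\begin{theorem}[Uniform subsampling is detectable]\label{thm:uniform}
For every $n$ there are a distribution $\D$ and an analyst $\A$ asking $O(n^{3/2})$ binary $\frac14$-balanced queries of arity $1$ with the following property. The transcript under uniform subsampling from $\bS\sim\D^n$ is at distance at least $1/2$ from $\A(\bD')$, for every random $\bD'$ with $\TV(\D,\bD')\le1/80$.
\end{theorem}

Theorem~\ref{thm:main} comes from a result about arbitrary algorithms on independent samples. The output law $\A(\cP)$ of such an algorithm is a polynomial in the numbers $\cP(x)$, so it makes sense for complex vectors $\cP$. Let $e_x$ be the point mass at $x$.

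\begin{definition}[Smoothness]\label{def:smooth}
For $R\ge1$, an algorithm $\A$ is \emph{$R$-smooth} if
\[
\big\|\A\big((1-z)\cP+ze_x\big)\big\|_1\le3
\]
for every distribution $\cP$, every $x\in X$, and every $z\in\mathbb C$ with $|z|\le1/R$.
\end{definition}

Every algorithm on $T$ samples is $2T$-smooth. The algorithms of interest to us turn out to be about $\sqrt T$-smooth.

\begin{theorem}[Smooth algorithms cannot detect reuse]\label{thm:general}
Let $R\ge1$ and $\eps,\delta\in(0,1/2]$, and use the weights of Figure~\ref{fig:mech}, for which
\[
n=O\left(\frac{R\log^2(R/\delta)}{\eps}+\frac{\log^3(R/\delta)}{\eps^2}\right).
\]
For every $\D$ there is a random $\eps$-perturbation $\bD'$ with $\E[\bD']=\D$ such that, for $\bS\sim\D^n$ and every $R$-smooth algorithm $\A$,
\[
\TV\big(\A(\bP_{\bS}),\A(\bD')\big)\le\delta.
\]
\end{theorem}

\subsection{Applications}

\subsubsection{Transferring guarantees from fresh data}

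A simulation lets us reuse a sample without reopening the analysis of the procedure that consumes it. Call a function of a distribution \emph{Lipschitz} if it is $1$-Lipschitz in total variation. Examples include the mean of a $[0,1]$-valued function, the optimal risk in a model class under a $[0,1]$-valued loss, and the distance to any set of distributions.

\begin{corollary}[Inference]\label{cor:inference}
Suppose an analyst as in Theorem~\ref{thm:main} ends by naming a Lipschitz functional $\theta$ and an interval $I$, and that on fresh data from any $\cP$ we have $\theta(\cP)\in I$ with probability at least $1-\beta$. Under weighted subsampling, $\theta(\D)$ is within $\eps$ of $I$ with probability at least $1-\beta-\delta$.
\end{corollary}

For learning, fix a loss with values in $[0,1]$. Let $L_{\cP}(h)$ be the expected loss of $h$ under $\cP$, and let $\opt(\cP)$ be its infimum over a benchmark class.

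\begin{corollary}[Learning]\label{cor:learning}
Suppose an $R$-smooth learner has expected loss at most $\opt(\cP)+\alpha$ when trained on fresh data from, and evaluated on, any $\eps$-perturbation $\cP$ of $\D$. Trained on $\bP_{\bS}$ as in Theorem~\ref{thm:general}, it outputs $\bm h$ with
\[
\E[L_{\D}(\bm h)]\le\frac{\opt(\D)+\alpha}{1-\eps}+\delta.
\]
One may take $R=O(1+\sqrt T/\sigma)$ for any learner that sees the data only through $T$ single-example gradients of norm at most $1$, each with added noise $N(0,\sigma^2I)$, where $\sigma\ge1$.
\end{corollary}

Perturbations preserve realizability. So in the realizable case, any distribution-free guarantee of error $\alpha$ for one pass of noisy stochastic gradient descent over $T$ examples gives error $3\alpha$ from $\tilde O(\sqrt T)$ examples. This needs no convexity and holds in every dimension.

\subsubsection{Local privacy squares the sample complexity}

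In the local model of differential privacy \cite{KLNRS11}, $T$ users hold one point each and exchange public messages. We allow \emph{full interaction}, in which a user may speak many times \cite{JMNR19}. A protocol is \emph{$\eps_0$-private} if changing one user's point changes the probability of any transcript by a factor of at most $e^{\eps_0}$. Put $\Lambda=(e^{\eps_0}-1)^2/e^{\eps_0}$, which is $\Theta(\eps_0^2)$ for $\eps_0\le1$.

A \emph{task} consists of a family of distributions and a set of valid outputs for each. Its \emph{sample complexity} is the number of samples that an unrestricted algorithm needs to succeed with probability $2/3$.

\begin{theorem}[A lower bound for every robust task]\label{thm:ldp}
Consider a task with sample complexity $n^\star\ge2$, and let $\eps\in(0,1/2]$. Suppose that, for each $\D$ in the family, a fully interactive $\eps_0$-private protocol produces a valid output for $\D$ with probability at least $3/4$ whenever its $T$ users draw their points independently from an $\eps$-perturbation of $\D$. Then, for an absolute constant $C$,
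\[
T\ge\frac{\eps^2(n^\star)^2}{C\Lambda\log^4n^\star}
\qquad\text{or}\qquad
n^\star\le\frac{C\log^3n^\star}{\eps^2}.
\]
\end{theorem}

Robustness is often automatic. A protocol that estimates a Lipschitz functional to within $\alpha$ on all distributions also estimates it to within $2\alpha$ under $\alpha$-perturbations. So any nonprivate lower bound for a Lipschitz functional yields a locally private one. For instance, estimating the distance to uniformity on $d$ symbols to a small constant accuracy takes $\Omega(d/\log d)$ samples \cite{VV11}, and hence $\tilde\Omega(d^2/\Lambda)$ users. For $\eps_0\le1$, this is, up to logarithms, the cost of privately learning the whole distribution \cite{DJW13}.

\subsection{Other related work}

Perfect generalization \cite{CLNRW16} and typical stability \cite{BF16} are earlier simulation-based notions. They ask that the output law on a typical sample be close to a law determined by the population. Noisy empirical means of constant accuracy do not have this property beyond $O(n)$ queries. Sample amplification \cite{AGSV20} fools an observer who sees the points themselves, and on $d$ symbols it gains $\Theta(n/\sqrt d)$ of them. Blanc and Valiant \cite{BV25} use subsampling to turn adaptive corruption of a sample into oblivious corruption of the population, at the price of a polynomially \emph{larger} sample. To our knowledge, no earlier result simulates a superlinear number of fresh draws for adaptive analysts on arbitrary domains.

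The bias bounds of \cite{Bla23} need neither weights nor balance, and our results do not subsume them. Gribelyuk et al.\ \cite{GLL26} recently showed that $k$ statistical queries can be answered to accuracy $\tau$ from $\tilde O(\sqrt k/\tau+1/\tau^2)$ samples. They also reweight the sample, but their weights are learned during the interaction and their guarantee is accuracy of each answer.

Matching moments to hide many light elements is the method behind lower bounds for support size \cite{RRSS09,VV11,WY19}, and our weights are a variant of those constructions. Chen, Ghazi, Kumar and Manurangsi \cite{CGKM21} brought the method to noninteractive local protocols for counting distinct elements. That is the work closest to ours in technique. Here the construction is built around an arbitrary unknown population and serves as a mechanism, and its analysis handles unrestricted interaction. Locally private lower bounds for particular families of estimation and testing problems appear in \cite{DR19,JMNR19,ACLST22,Iss26}. Randomly weighting a sample goes back at least to the Bayesian bootstrap \cite{Rub81}.

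\section{Technical overview}

\paragraph{What the analyst can see.} Both the weighted sample and our perturbation have the form
\[
\D+\sum_ia_i\,(e_{\bm x_i}-\D),\qquad \bm x_i\sim\D\text{ independently}.
\]
For the weighted sample, $\sum_ia_i=1$, so that $\D$ cancels. For the perturbation, $\sum_ia_i\le\eps$. Expand the effect of one point on the transcript in powers of its weight $a_i$. The linear term vanishes, because $e_{\bm x_i}$ has mean $\D$. This suggests that the analyst sees the power sums $\sum_ia_i^k$ for $k\ge2$ but does not see $\sum_ia_i$. We therefore look for two lists of weights with very different sums and the same higher power sums.

Equal weights cannot be one of these lists. They give equality in $(\sum a_i^2)^2\le(\sum a_i)(\sum a_i^3)$, so their second and third power sums already force $\sum a_i\ge1$. This is the source of Theorem~\ref{thm:uniform}.

\paragraph{Even squares against odd squares.} Interpolate a polynomial of degree $K$ at the nodes $0,1,4,\dots,K^2$ and evaluate it at a small number $\eta$. The node $0$ receives a coefficient close to $1$. The other coefficients have total size $O(\eta)$ and alternate in sign. Moving the negative ones to the other side gives two positive measures with the same first $K$ moments. One sits on $\eta$ and the positive even squares, and describes the weighted sample. The other sits on $0$ and the odd squares, and describes the perturbation. Mass at weight $0$ stands for infinitely many infinitesimal points, that is, for $\D$ itself.

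\paragraph{Handling adaptivity.} The terms of degree above $K$ must be small for every strategy of the analyst. We never compute them. We instead give one point a \emph{complex} weight $z$. The likelihood ratio of the transcript is then a complex martingale, whose second moment grows by a factor $1+O(|z|^2)$ per balanced query. So it stays bounded for $|z|\lesssim1/\sqrt T$. By Cauchy's estimate, the Taylor terms decay geometrically for weights below this scale. Thus $K$ can be logarithmic, the heavy points have weight about $1/\sqrt T$, and the light points have weight about $\eps/\sqrt T$, up to logarithms. This gives $n\approx\sqrt T/\eps$. We pass from one list of weights to the other by a continuous form of Lindeberg's replacement argument.

\paragraph{Avoiding added noise.} Queries that are balanced near $\D$ might be unbalanced on the distributions met along this path. For the analysis only, we patch each query to be balanced everywhere, and add an alarm that reports whether the patch was needed. The alarm is part of the output. Since it is rare on fresh data, the simulation itself shows that it is rare on reused data.

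\section{Notation and key definitions}

Random variables are in bold. The domain $X$ is finite, and no upper bound depends on its size. Outputs are discrete, except for the Gaussian noise in Corollary~\ref{cor:learning}, where sums should be read as integrals of densities.

An \emph{algorithm} is a randomized function $\A$ on $X^N$ for some finite $N$. For $\cP\in\mathbb C^X$ with $\sum_x\cP(x)=1$, we set
\[
\A(\cP)(\omega)=\sum_{x_1,\dots,x_N}\Pr[\A(x_1,\dots,x_N)=\omega]\prod_{i=1}^N\cP(x_i).
\]
Queries are algorithms, and so are analysts, with the transcript as output. When a distribution $\cP$ and a point $x$ are understood, $\cP_z$ means $(1-z)\cP+ze_x$.

For a probability vector $q$ and a complex vector $q'$ with sum $1$, let
\[
\chi^2(q'\|q)=\sum_y\frac{|q'_y-q_y|^2}{q_y}=\sum_y\frac{|q'_y|^2}{q_y}-1,
\]
where $0/0=0$. By Cauchy--Schwarz,
\begin{equation}\label{eq:cs}
\|q'\|_1^2\le1+\chi^2(q'\|q).
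\end{equation}

The total mass of a measure $\mu$ is $\mu(X)$, and its normalization is $\bar\mu=\mu/\mu(X)$. With the population $\D$ fixed, we use the convention $\bar0=\D$. Finally, $\bm\Pi(\lambda)$ is the sum of $\Poi(\lambda)$ point masses at independent draws from $\D$. Different occurrences of $\bm\Pi$ are independent.

\section{From smoothness to simulation}

This section proves Theorem~\ref{thm:general}. Fix an integer $K\ge1$ and reals $0<\eta\le1/20$ and $M>0$. For $0\le j\le K$, define the Lagrange coefficient
\begin{equation}\label{eq:ell}
\ell_j=\prod_{\substack{0\le i\le K\\ i\ne j}}\frac{\eta-i^2}{j^2-i^2}.
\end{equation}

\begin{lemma}[Interpolation at the squares]\label{lem:squares}
Every polynomial $q$ of degree at most $K$ satisfies $q(\eta)=\sum_{j=0}^K\ell_j\,q(j^2)$. Moreover $1-2\eta\le\ell_0\le1$, and for $j\ge1$ we have $0<(-1)^{j-1}\ell_j\le2\eta/j^2$. In particular, $\sum_{j\ge1}|\ell_j|\le4\eta$.
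\end{lemma}

Put $\lambda_j=M|\ell_j|/j^2$ for $1\le j\le K$. For $s\in[0,1]$, define the random measure
\[
\bmu_s=\eta\,\bm\Pi\Big(\frac{(1-s)M}{\eta}\Big)+\sum_{j\text{ even}}j^2\,\bm\Pi\big((1-s)\lambda_j\big)
\;+\;sM\ell_0\,\D+\sum_{j\text{ odd}}j^2\,\bm\Pi(s\lambda_j),
\]
where both sums range over $1\le j\le K$. The measure $\bmu_0$ can be built from a finite sample, while $\bmu_1$ consists mostly of $\D$.

\begin{lemma}[The two ends are indistinguishable]\label{lem:path}
If $\A$ is $R$-smooth and $M\ge8RK^2$, then
\[
\TV\big(\A(\bar\bmu_0),\A(\bar\bmu_1)\big)\le120\,\eta R\left(\frac{4RK^2}{M}\right)^{K+1}+\frac{5RM}{\eta}\exp\left(-\frac{M}{24\eta K}\right).
\]
\end{lemma}

\begin{figure}[ht]
\centering
\fbox{\begin{minipage}{0.92\linewidth}
\textbf{Parameters:} Given $R,\eps,\delta$, set
\[
K=\lceil\log_2(32R/\delta)\rceil,\qquad\eta=\eps/20,\qquad M=8K^2(R+K/\eps),\qquad n=\lceil3M/\eta\rceil.
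\]
\textbf{Input:} A sample $S\in X^n$.
\begin{enumerate}
\item Independently draw $\bm N_0\sim\Poi(M/\eta)$ and, for each even $j$ with $2\le j\le K$, draw $\bm N_j\sim\Poi(M|\ell_j|/j^2)$, where $\ell_j$ is given by \eqref{eq:ell}.
\item Give weight $\eta$ to the first $\bm N_0$ points, weight $2^2$ to the next $\bm N_2$, weight $4^2$ to the next $\bm N_4$, and so on. Leftover points get weight $0$. If $\sum_j\bm N_j$ is $0$ or exceeds $n$, use equal weights instead.
\item Normalize the weights to obtain $\bP_S$. Answer every query on independent draws from $\bP_S$.
\end{enumerate}
\end{minipage}}
\caption{The weighted subsampling mechanism.}
\label{fig:mech}
\end{figure}

We first deduce the theorem and then prove the two lemmas.

\begin{proof}[Proof of Theorem~\ref{thm:general} assuming Lemmas~\ref{lem:squares} and~\ref{lem:path}]
Use the parameters of Figure~\ref{fig:mech}, and note that $K\ge6$. The first term in Lemma~\ref{lem:path} is at most $3R2^{-K}$. For the second, put $n_0=M/\eta\ge144K^2$. Since $te^{-t}\le1$,
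\[
n_0e^{-n_0/(24K)}\le48Ke^{-n_0/(48K)}\le48Ke^{-3K}\le2^{-K}.
\]
Hence $\TV(\A(\bar\bmu_0),\A(\bar\bmu_1))\le8R2^{-K}$.

The number of points in $\bmu_0$ is Poisson with mean between $n_0$ and $n_0+4\eta M\le1.01n_0$. It is zero with probability at most $e^{-n_0}$. It exceeds $3n_0$ with probability at most $\exp(1.01(e-1)n_0-3n_0)\le e^{-n_0}$. So $\bP_{\bS}$ and $\bar\bmu_0$ can be coupled to agree except with probability $2\cdot2^{-K}$.

Let $\bm H$ be the total mass of the Poisson part of $\bmu_1$, so that $\E[\bm H]\le4\eta M$. Each of its points has weight at most $K^2$, and $e^t-1\le2t$ on $[0,1]$. Therefore $\E[e^{\bm H/K^2}]\le e^{8\eta M/K^2}$, and
\begin{equation}\label{eq:heavy}
\Pr[\bm H>18\eta M]\le e^{-10\eta M/K^2}.
\end{equation}
With our parameters this is at most $e^{-4K}$. Define $\bD'=\bar\bmu_1$ if $\bm H\le18\eta M$, and $\bD'=\D$ otherwise. In the first case, the fraction of the mass on Poisson points is at most $18\eta/\ell_0\le20\eta=\eps$. So $\bD'$ is always an $\eps$-perturbation. Given the Poisson counts, all the points are draws from $\D$, so $\E[\bD']=\D$.

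The errors add up to at most $(8R+3)2^{-K}\le\delta$.
\end{proof}

\subsection{Interpolating at the squares}

\begin{proof}[Proof of Lemma~\ref{lem:squares}]
The identity is Lagrange's formula. The product $\ell_0=\prod_{i=1}^K(1-\eta/i^2)$ lies in $[1-2\eta,1]$. For $j\ge1$,
\[
\ell_j=\frac{\eta}{j^2}\prod_{\substack{1\le i\le K\\ i\ne j}}\frac{i^2-\eta}{i^2-j^2},
\]
and exactly $j-1$ factors are negative. The product of the numerators is at most $(K!)^2/j^2$. Writing $|i^2-j^2|=|i-j|(i+j)$, the product of the absolute values of the denominators is $(K-j)!\,(K+j)!/(2j^2)$. The bound follows from $(K!)^2\le(K-j)!\,(K+j)!$.
\end{proof}

\subsection{Moving from the sample to the population}

\begin{proof}[Proof of Lemma~\ref{lem:path}]
Fix a set $E$ of outputs and let $F(\mu)=\A(\bar\mu)(E)$. Where $\mu(X)\ne0$, this is a rational function of $\mu$. It is invariant under scaling, and it lies in $[0,1]$ for nonnegative $\mu$. Put $\Phi(s)=\E[F(\bmu_s)]$. It suffices to bound $|\Phi(1)-\Phi(0)|$.

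For $0<s<1$ and a possible value $\mu$ of $\bmu_s$, define
\[
G_\mu(a)=\E_{\bm x\sim\D}\left[\frac{F(\mu+ae_{\bm x})-F(\mu)}{a}\right],
\]
extended by continuity to $a=0$. Directional derivatives are linear in the direction, so $G_\mu(0)$ is the derivative of $F$ at $\mu$ in the direction $\D$. We will use twice the identity
\begin{equation}\label{eq:z}
\overline{\mu+ae_x}=(1-z)\bar\mu+ze_x,\qquad z=\frac{a}{\mu(X)+a}.
\end{equation}

\paragraph{A crude bound.} For real $a>0$ we have $|G_\mu(a)|\le1/a$. If $\mu$ contains no Poisson point, then it is a multiple of $\D$, and $G_\mu(0)=0$ by scale invariance. Otherwise $\mu(X)\ge\eta$. Smoothness and Cauchy's estimate bound the derivative with respect to $z$ at $0$ by $3R$, so \eqref{eq:z} gives $|G_\mu(0)|\le3R/\eta$. Consequently the quantity
\[
\Delta(\mu)=\sum_{j=0}^K\ell_j\,G_\mu(j^2)-G_\mu(\eta)
\]
always satisfies
\begin{equation}\label{eq:crude}
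|\Delta(\mu)|\le3R/\eta+4\eta+1/\eta\le5R/\eta.
\end{equation}

\paragraph{The derivative of $\Phi$.} Write $\Phi$ as a sum over the values of the Poisson counts. Since $F$ and $G_\mu(0)$ are uniformly bounded, this sum is continuous on $[0,1]$ and can be differentiated term by term on $(0,1)$. (Continuity at $0$ uses the convention $\bar0=\D$.) For bounded $g$ and $\bm N\sim\Poi(\lambda)$,
\[
\frac{d}{d\lambda}\E[g(\bm N)]=\E[g(\bm N+1)-g(\bm N)].
\]
So raising the intensity of the points of weight $a$ at unit rate changes $\Phi$ at rate $a\,\E[G_{\bmu_s}(a)]$. The points of weight $\eta$ therefore contribute $-M\E[G_{\bmu_s}(\eta)]$ to $\Phi'(s)$. By the sign pattern in Lemma~\ref{lem:squares}, the points of weight $j^2$ contribute $M\ell_j\E[G_{\bmu_s}(j^2)]$, for both parities of $j$. The term $sM\ell_0\D$ contributes $M\ell_0\E[G_{\bmu_s}(0)]$. Altogether,
\begin{equation}\label{eq:derivative}
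\Phi'(s)=M\cdot\E[\Delta(\bmu_s)].
\end{equation}

\paragraph{The typical case.} Suppose $\mu(X)\ge M/2$, and let $\rho=M/(4R)$. For complex $a$ with $|a|\le\rho$ we have $|\mu(X)+a|\ge M/4$, so $|z|\le1/R$ in \eqref{eq:z}. Thus $a\mapsto\E_{\bm x}[F(\mu+ae_{\bm x})]$ is holomorphic and bounded by $3$ on this disc. Its Taylor coefficients satisfy $|c_k|\le3\rho^{-k}$, and $G_\mu(a)=\sum_{k\ge0}c_{k+1}a^k$.

By Lemma~\ref{lem:squares}, the terms with $k\le K$ contribute nothing to $\Delta(\mu)$. Let $r(a)$ be the sum of the remaining terms, and let $\zeta=K^2/\rho=4RK^2/M\le1/2$. For $0\le a\le K^2$,
\[
|r(a)|\le\frac6\rho\left(\frac a\rho\right)^{K+1}\le\frac6\rho\,\zeta^{K+1}\min\{a,1\}.
\]
It follows that
\begin{equation}\label{eq:typical}
|\Delta(\mu)|\le\frac6\rho\,\zeta^{K+1}\,(4\eta+\eta)=\frac{120\,\eta R}{M}\,\zeta^{K+1}.
\end{equation}

\paragraph{The atypical case is rare.} Since $\sum_j\ell_j=1$, the mass $\bmu_s(X)$ has mean $M(1+\sum_{j\ge2\text{ even}}|\ell_j|)\ge M$. Its variance $V$ is at most $\eta M+M\sum_{j\ge1}|\ell_j|j^2\le3\eta MK$. It is a constant plus a positive combination of independent Poisson variables. Hence $e^{-t}\le1-t+t^2/2$ for $t\ge0$ gives
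\[
\E\big[\exp\big(-t(\bmu_s(X)-\E[\bmu_s(X)])\big)\big]\le e^{t^2V/2},
\]
and so $\Pr[\bmu_s(X)<M/2]\le\exp(-M^2/(8V))\le\exp(-M/(24\eta K))$.

Substituting this bound, \eqref{eq:crude} and \eqref{eq:typical} into \eqref{eq:derivative}, and integrating over $s$, proves the lemma.
\end{proof}

\section{Bounding the smoothness of adaptive analysts}

This section proves Theorem~\ref{thm:main}. The first lemma reduces the smoothness of an analyst to a property of single queries.

\begin{lemma}[Adaptive composition]\label{lem:compose}
Fix $\cP$, $x$ and $z$. If $\A$ asks $T$ queries and every query $\phi$ that it might ask satisfies $\chi^2(\phi(\cP_z)\|\phi(\cP))\le1/T$, then $\|\A(\cP_z)\|_1\le\sqrt e$.
\end{lemma}

\begin{proof}
It suffices to treat each fixed value of the coins. Different queries read different draws, so
\[
\A(\cP_z)(y_1,\dots,y_T)=\prod_{t=1}^T\phi_t(\cP_z)(y_t),
\]
where $\phi_t$ is determined by $y_1,\dots,y_{t-1}$. The same formula holds for $\cP$. Summing over $y_T$, then $y_{T-1}$, and so on, we get $\sum_y|\A(\cP_z)(y)|^2/\A(\cP)(y)\le(1+1/T)^T\le e$. Now apply \eqref{eq:cs}.
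\end{proof}

Since $\|\cP_z-\cP\|_1\le2|z|$, any query of arity $w$ satisfies, whenever $2w|z|\le1$,
\begin{equation}\label{eq:arity}
\|\phi(\cP_z)-\phi(\cP)\|_1\le\|\cP_z^{\otimes w}-\cP^{\otimes w}\|_1\le(1+2|z|)^w-1\le4w|z|.
\end{equation}
If every response has probability at least $\gamma$ under \emph{every} distribution, Lemma~\ref{lem:compose} therefore shows that the analyst is $4w\sqrt{T/\gamma}$-smooth. Theorem~\ref{thm:main} assumes balance only near $\D$, so it needs one more step.

Let $m\ge2|Y|$ be an integer. The \emph{patched query} $\hat\phi$ draws $m$ independent responses of $\phi$ and forms the set $\bm U\subseteq Y$ of values that did not appear. It outputs each element of $\bm U$ with probability $1/m$. With the remaining probability, it outputs one more independent response of $\phi$.

\begin{lemma}[Patched queries]\label{lem:patch}
For every query $\phi$ of arity $w$, every $\cP$ and $x$, and every $|z|\le1/(4wm)$,
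\[
\chi^2\big(\hat\phi(\cP_z)\,\big\|\,\hat\phi(\cP)\big)\le3200\,mw^2|z|^2.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main} assuming Lemma~\ref{lem:patch}]
Set
\[
\delta'=\frac{\delta}{4T},\qquad m=\left\lceil\frac1\gamma\ln\frac1{\gamma\delta'}\right\rceil,\qquad R=60w\sqrt{m(T+m)},
\]
and run the mechanism with parameters $R,\eps,\delta'$. Let $\bD'$ be the perturbation from Theorem~\ref{thm:general}. It does not depend on the analyst. A $\gamma$-balanced query has $|Y|\le1/\gamma\le m/2$, so it can be patched.

Given an analyst $\A$, define an algorithm $\hat\A$ as follows. It runs $\A$, answering each query by its patched version. It then picks $\bm t\in\{1,\dots,T\}$ uniformly, draws $m$ new responses of the unpatched query $\phi_{\bm t}$, and raises an \emph{alarm} if some value fails to appear. It outputs the transcript and the alarm bit.

We claim that $\hat\A$ is $R$-smooth. For $|z|\le1/R$, Lemmas~\ref{lem:patch} and~\ref{lem:compose} bound the norm of the transcript by $\sqrt e$. The last step reads $mw$ more points, so it multiplies the norm by at most $\|\cP_z\|_1^{mw}\le(1+2/R)^{mw}\le e^{1/30}$. The product is below $3$. Theorem~\ref{thm:general} now gives
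\begin{equation}\label{eq:patched}
\TV\big(\hat\A(\bP_{\bS}),\hat\A(\bD')\big)\le\delta'.
\end{equation}

Let $\alpha(\cP)$ be the alarm probability on a distribution $\cP$. Given the query $\phi_t$, the event that $\bm U\ne\emptyset$ in round $t$ is exactly as likely as an alarm with $\bm t=t$. So the expected number of rounds with $\bm U\ne\emptyset$ is $T\alpha(\cP)$. The patched and unpatched runs can be coupled to agree until the first such round. Hence, for every $\cP$, their transcripts are within distance $T\alpha(\cP)$.

By balance, $\alpha(\bD')\le\gamma^{-1}(1-\gamma)^m\le\delta'$. By \eqref{eq:patched}, it follows that $\E[\alpha(\bP_{\bS})]\le2\delta'$. The triangle inequality gives
\[
\TV\big(\A(\bP_{\bS}),\A(\bD')\big)\le2T\delta'+\delta'+T\delta'\le\delta.
\]

It remains to count samples. Put $L=\log(wT/\delta)$. The hypothesis $\eps^2\gamma T\ge1$ implies $1/\gamma\le T$ and $1/\eps\le\sqrt T$. So $m=O(L/\gamma)$, $R=O(Lw\sqrt{T/\gamma})$ and $\log(R/\delta')=O(L)$. Both terms in Theorem~\ref{thm:general} are then $O(L^3w\sqrt{T/\gamma}/\eps)$.
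\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:patch}]
Let $g(t)=(1-t)^m/m$, and define
\[
h(p)_y=g(p_y)+p_y\Big(1-\sum_{y'}g(p_{y'})\Big).
\]
Then $\hat\phi(\cP_z)=h(\phi(\cP_z))$ for $z\in[0,1]$. Both sides are polynomials in $z$, so this holds for all complex $z$.

Write $p=\phi(\cP)$ and $p'=\phi(\cP_z)$. Since $\sum_{y'}g(p_{y'})\le|Y|/m\le1/2$,
\[
h(p)_y\ge\max\{0,\ 1/m-p_y\}+p_y/2\ge\frac1{2m}.
\]
By \eqref{eq:arity}, $b=\|p'-p\|_1\le4w|z|\le1/m$. On the segment from $p_y$ to $p'_y$ we thus have $|g'|\le(1+1/m)^{m-1}\le e$, so $\sum_y|g(p'_y)-g(p_y)|\le eb$. Using $\|p'\|_1\le2$,
\[
\|h(p')-h(p)\|_1\le eb+b+2eb\le10b.
\]
Therefore $\chi^2(h(p')\|h(p))\le2m(10b)^2\le3200\,mw^2|z|^2$.
\end{proof}

\section{The sample size is optimal}

An analyst with fresh data can inspect one randomly chosen element of the domain closely, and a perturbation fixed in advance is unlikely to affect that element. So the mechanism must know about most elements.

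\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We may assume $\gamma T\ge400^2$. Otherwise, raise $\gamma$ to $400^2/T\le1/4$. This only shrinks the class of analysts, and the bound for the new $\gamma$ is $\Omega(wT)$. Set
\[
\beta=\max\left\{40\eps,\ \frac{200}{\sqrt{\gamma T}}\right\}\le\frac12,
\qquad
d=\left\lfloor\frac{w\beta\sqrt{T/\gamma}}{100}\right\rfloor\ge\frac w\gamma.
\]
Let $X=\{1,\dots,d\}\times\{\pm1\}$. For $v\in\{\pm1\}^d$, let $\D_v(i,b)=(1+\beta bv_i)/(2d)$.

The analyst picks $\bm i$ uniformly. For $b\in\{\pm1\}$, the query $\phi_b$ returns $1$ with probability $\gamma+1/2$ if one of its $w$ inputs equals $(\bm i,b)$, and with probability $\gamma$ otherwise. Both queries are $\gamma$-balanced. The analyst asks each of them $\lfloor T/2\rfloor$ times, and guesses that $v_{\bm i}$ is the sign $b$ that received more ones.

\paragraph{The guess is usually right on fresh data.} Let $\TV(\D_v,\D')\le\eps$. By Markov's inequality, at least a $0.9$ fraction of the indices $i$ satisfy
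\[
\sum_b|\D'(i,b)-\D_v(i,b)|\le\frac{20\eps}{d}\le\frac{\beta}{2d}.
\]
For such an $i$, the masses $p=\D'(i,v_i)$ and $q=\D'(i,-v_i)$ satisfy $p-q\ge\beta/(2d)$ and $p\le1/d$. Each query then has mean at most $\gamma+w/(2d)\le2\gamma$. The mean of $\phi_{v_i}$ exceeds that of $\phi_{-v_i}$ by
\[
\tfrac12\big((1-q)^w-(1-p)^w\big)\ge\tfrac12w(p-q)(1-p)^{w-1}\ge\frac{w\beta}{8d}.
\]
The difference of the two empirical frequencies has variance at most $12\gamma/T$. By Chebyshev's inequality, the guess is wrong with probability at most $768\gamma d^2/(Tw^2\beta^2)<0.1$. Overall it is right with probability at least $0.8$. Against the mechanism it is therefore right with probability at least $0.7$, for every $v$.

\paragraph{A small sample cannot support this.} Flipping one coordinate of $v$ changes $\D_v$ by a KL divergence of $\frac\beta d\ln\frac{1+\beta}{1-\beta}\le3\beta^2/d$. Choose $v$ uniformly, and condition on $\bm i$ and on the other coordinates of $v$. The guess is a randomized function of the $n$ samples. By Pinsker's inequality, it is right with probability at most $\frac12+\frac12\sqrt{3n\beta^2/(2d)}$. Hence
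\[
n\ge\frac{d}{10\beta^2}=\Omega\left(\frac{w\sqrt{T/\gamma}}{\beta}\right)=\Omega\left(\min\left\{\frac{w\sqrt{T/\gamma}}{\eps},\ wT\right\}\right).\qedhere
\]
\end{proof}

\section{Applications}

\subsection{Transferring guarantees: Proofs of Corollaries~\ref{cor:inference} and~\ref{cor:learning}}

\begin{proof}[Proof of Corollary~\ref{cor:inference}]
On fresh data from $\bD'$, we have $\theta(\bD')\in I$ with probability at least $1-\beta$, and then $\theta(\D)$ is within $\eps$ of $I$. The latter event depends only on the transcript, so its probability drops by at most $\delta$ under weighted subsampling.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:learning}]
The loss is nonnegative, so $L_{\D}(h)\le L_{\bD'}(h)/(1-\eps)$ for all $h$. The function $\opt$ is concave and $\E[\bD']=\D$, so $\E[\opt(\bD')]\le\opt(\D)$. A learner trained on $\bD'$ thus has expected loss at most $(\opt(\D)+\alpha)/(1-\eps)$ on $\D$. Replacing $\bD'$ by $\bP_{\bS}$ adds at most $\delta$.

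A noisy gradient is a query $\phi$ of arity $1$, so $\phi(\cP_z)-\phi(\cP)=z\,(\phi(e_x)-\phi(\cP))$. Two Gaussians with covariance $\sigma^2I$ and means at distance at most $2$ have $\chi^2$ divergence at most $e^{4/\sigma^2}-1$. By convexity of $\chi^2$ in its second argument,
\[
\chi^2(\phi(\cP_z)\|\phi(\cP))\le|z|^2(e^{4/\sigma^2}-1)=O(|z|^2/\sigma^2).
\]
Lemma~\ref{lem:compose} gives the stated value of $R$.
\end{proof}

\subsection{Local privacy: Proof of Theorem~\ref{thm:ldp}}

A user who speaks several times reuses the same point, so Lemma~\ref{lem:compose} does not apply. However, the users' contributions to the likelihood ratio still form a multiplicative system, and we can bound them by chords as in \cite{Azu67}.

\begin{lemma}\label{lem:ldp}
A fully interactive $\eps_0$-private protocol with $T$ users is $R$-smooth for $R=\max\{1,\sqrt{\Lambda T}\}$.
\end{lemma}

\begin{proof}
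Include the public coins in the transcript $\pi$. By the rectangle property of protocols, the probability of $\pi$ on inputs $x_1,\dots,x_T$ has the form $\prod_if_i(\pi,x_i)$. Discard the transcripts that never occur. For the rest, privacy implies that all the factors are positive and that $f_i(\pi,x)\le e^{\eps_0}f_i(\pi,x')$ for all $x,x'$.

Fix $\cP$ and $x$, and define
\[
u_i(\pi)=\frac{f_i(\pi,x)}{\E_{\bm x'\sim\cP}[f_i(\pi,\bm x')]}-1\in[-a,b],\qquad a=1-e^{-\eps_0},\quad b=e^{\eps_0}-1.
\]
Then $\A(\cP_z)(\pi)=\A(\cP)(\pi)\prod_i(1+zu_i(\pi))$. The expectations below are over $\bm\pi\sim\A(\cP)$.

For any set $J$ of users, $\E[\prod_{i\in J}(1+u_i)]=1$. Indeed, this is the total probability of all transcripts when the users in $J$ hold $x$ and the others draw from $\cP$. By inclusion--exclusion, $\E[\prod_{i\in J}u_i]=0$ for every nonempty $J$.

On $[-a,b]$ we have $u^2\le(b-a)u+ab$, and $ab=\Lambda$. So
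\[
0\le|1+zu_i|^2\le1+\Lambda|z|^2+cu_i,\qquad c=2\,\mathrm{Re}\,z+(b-a)|z|^2.
\]
Multiply over $i$ and take expectations. Every term that contains some $u_i$ vanishes, which leaves
\[
\E\Big[\prod_i|1+zu_i|^2\Big]\le(1+\Lambda|z|^2)^T\le e
\]
for $|z|\le1/R$. The lemma follows from \eqref{eq:cs}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ldp}]
Apply Theorem~\ref{thm:general} with $\delta=1/12$ and the $R$ of Lemma~\ref{lem:ldp}. Running the protocol on $T$ draws from $\bP_{\bS}$ solves the task with probability at least $3/4-1/12=2/3$. Hence
\[
n^\star=O\left(\frac{R\log^2(2R)}{\eps}+\frac{\log^3(2R)}{\eps^2}\right).
\]
If $R=1$, the second alternative of the theorem holds. So assume $R^2=\Lambda T$. If $R\ge n^\star$, the first alternative holds. Otherwise $\log(2R)=O(\log n^\star)$, and one of the two terms above is $\Omega(n^\star)$. The first term gives the first alternative, and the second term gives the second.
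\end{proof}

\appendix
\section{Detecting uniform subsampling}

\begin{proof}[Proof of Theorem~\ref{thm:uniform}]
Let $\D$ be uniform on $N=100n^2$ points, and write $\kappa_k=\sum_x\cP(x)^k$ for a distribution $\cP$. With probability at least $0.99$ the sample points are distinct. The uniform distribution on them then has $\kappa_2=1/n$ and $\kappa_3=1/n^2$.

Now suppose $\TV(\cP,\D)\le1/80$. The points with $\cP(x)>2/N$ have total mass at most $1/40$, so Cauchy--Schwarz gives $\kappa_2\le2/N+\sqrt{\kappa_3/40}$. Consequently
\begin{equation}\label{eq:dichotomy}
\kappa_2\notin\left[\frac1{2n},\frac2n\right]\qquad\text{or}\qquad\kappa_3\ge\frac4{n^2}.
\end{equation}
So it suffices to estimate $\kappa_2$ and $\kappa_3$.

\paragraph{The estimators.} Let $d=\lceil C\sqrt n\rceil$ for a large constant $C$. The analyst picks a uniformly random function $\bm h:X\to\{1,\dots,d\}$. Define the independent mean-zero vectors $\bm\xi_x\in\mathbb R^d$ by $\bm\xi_x(c)=\mathbf 1[\bm h(x)=c]-1/d$, and let $\bm u=\sum_x\cP(x)\bm\xi_x$.

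Each query uses a new uniform vector $\bm\sigma\in\{\pm1\}^d$. On input $x$ it returns $\bm y\in\{\pm1\}$ with mean $\bm\sigma_{\bm h(x)}/2$, so it is $\frac14$-balanced. Given $\bm h$, the vector $2\bm y\bm\sigma-(1/d,\dots,1/d)$ has mean $\bm u$ and covariance at most $4I$. Averaging three disjoint batches of $4dn$ queries gives conditionally independent, unbiased estimates $\bm u^{(1)},\bm u^{(2)},\bm u^{(3)}$ with covariance at most $vI$, where $v=1/(dn)$. This takes $O(n^{3/2})$ queries. Put
\[
\bm Z_2=\sum_c\bm u^{(1)}_c\bm u^{(2)}_c,\qquad\bm Z_3=\sum_c\bm u^{(1)}_c\bm u^{(2)}_c\bm u^{(3)}_c.
\]

\paragraph{Fluctuations from $\bm h$.} We have $\E[\bm Z_k\mid\bm h]=\sum_c\bm u_c^k$, which we expand in the vectors $\bm\xi_x$. For all $x,y$,
\[
\sum_c\bm\xi_x(c)\bm\xi_y(c)=\mathbf 1[\bm h(x)=\bm h(y)]-\frac1d,\qquad
\sum_c\bm\xi_x(c)^2\bm\xi_y(c)=\Big(1-\frac2d\Big)\Big(\mathbf 1[\bm h(x)=\bm h(y)]-\frac1d\Big).
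\]
These are constants when $x=y$, and otherwise have second moment at most $1/d$. For three distinct points, $\sum_c\bm\xi_x(c)\bm\xi_y(c)\bm\xi_{y'}(c)$ has second moment $\sum_{c,c'}\E[\bm\xi_x(c)\bm\xi_x(c')]^3\le1/d^2$. Each nonconstant term has mean zero in each of its variables, so terms that involve different sets of points are uncorrelated. Therefore
\[
\E[\bm Z_2]=\Big(1-\frac1d\Big)\kappa_2,\qquad\E[\bm Z_3]=\Big(1-\frac1d\Big)\Big(1-\frac2d\Big)\kappa_3,
\]
and the two conditional means have variances $O(\kappa_2^2/d)$ and $O(\kappa_2\kappa_4/d+\kappa_2^3/d^2)$.

\paragraph{Fluctuations from the responses.} Expanding in the three independent error vectors gives
\[
\Var[\bm Z_2\mid\bm h]\le2v\|\bm u\|_2^2+v^2d,\qquad
\Var[\bm Z_3\mid\bm h]\le3v\|\bm u\|_4^4+3v^2\|\bm u\|_2^2+v^3d.
\]
Also $\E\|\bm u\|_2^2\le\kappa_2$ and $\E\|\bm u\|_4^4\le\kappa_4+3\kappa_2^2/d$. Adding the two sources, $\Var[\bm Z_2]=O((\kappa_2+1/n)^2/d)$ for every $\cP$. If $\kappa_2\le2/n$ and $\kappa_3\ge1/n^2$, then $\kappa_4\le\kappa_3^{4/3}$ gives
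\[
\Var[\bm Z_3]=O\left(\frac{\kappa_4}{dn}+\frac1{d^2n^3}\right)=\kappa_3^2\cdot O\left(\frac{n^{1/3}}d+\frac n{d^2}\right)=O(\kappa_3^2/C).
\]

Consider the event that $|\bm Z_2-1/n|\le1/(4n)$ and $\bm Z_3\le2/n^2$. For large $C$, Chebyshev's inequality shows that it has probability at least $0.9$ under uniform subsampling, and at most $0.1$ under every $\cP$ that satisfies \eqref{eq:dichotomy}.
\end{proof}

\begin{remark}
Equal weights do give a superlinear simulation. With $K=1$, the distribution $\bar\bmu_0$ is uniform on $\Poi(n_0)$ sample points, where $n_0=M/\eta$. Lemma~\ref{lem:path} then has leading term $O(R^3/(\eta n_0^2))$. Together with \eqref{eq:heavy}, this covers $\Omega(n_0^{4/3})$ queries of the kind used above, for constant $\eps$ and $\delta$. We have not determined the exact exponent between $4/3$ and $3/2$.
\end{remark}

\end{document}
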